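# Facility location on a network with more than two linear reliability orders of edges

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider opening $k$ facilities in a network so as to maximize the expected demand that stays connected to a facility after a disruption. There are $d$ disruption scenarios, and in each of them the edges fail according to a Linear Reliability Order (LRO). The problem is known to be polynomial for $d\le 2$ and NP-hard for $d=3$. For every fixed $\varepsilon>0$ we give a deterministic polynomial time $(5/6-\varepsilon)$-approximation for three LROs and a $(3/4-\varepsilon)$-approximation for four. The best ratios we know to follow from earlier work are about $0.755$ and $0.724$. For three LROs we also show that no rounding of the natural linear program can guarantee more than $5/6$ of its value, and that any ratio above $284/285$ is NP-hard to achieve. For any number of LROs we solve the problem exactly, also with opening costs, provided that no node lies in three pairwise incomparable surviving components. This condition always holds for two LROs. Finally, when the number of LROs is part of the input, there is a polynomial time approximation scheme on networks of bounded treewidth, whereas $1-1/e$ is the best constant ratio on planar networks unless P = NP.

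**Keywords** Facility location · Dependent edge failures · Local search · Matching

## 1 Introduction

A planner must open $k$ facilities at the nodes of an undirected network before a disaster removes some of its edges. A demand node is served if it is still connected to a facility afterwards, and the planner maximizes the expected demand served. We use the failure model of Gunnec and Salman (2007), in which a disaster scenario ranks the edges by reliability and the surviving edges always form an initial segment of the ranking. Such a ranking is called a *Linear Reliability Order* (LRO). The $d$-LRO case has $d$ scenarios, each with its own ranking.

Hassin et al. (2017) solved the 2-LRO case by a totally unimodular linear program, and its variant with opening costs by bipartite matching. They showed that the 3-LRO case is NP-hard and that the greedy algorithm achieves $1-1/e$ for every $d$. The same boundary between two and three trees is known for phylogenetic diversity (Spillner et al. 2008; Bordewich et al. 2009).

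A better ratio for fixed $d$ follows from Soma and Yoshida (2018). Let $h$ be M$^\natural$-concave, let $g$ be monotone submodular, and let $O$ maximize $h+g$ under a cardinality constraint. Their randomized algorithm obtains expected value $h(O)+(1-1/e)g(O)$, up to an arbitrarily small error. The contribution of one LRO is M$^\natural$-concave, so trying each scenario as $h$ gives the ratio $1-\frac{d-1}{ed}-\varepsilon$. This is about $0.755$ for $d=3$ and $0.724$ for $d=4$, and we know of no better earlier bound. Caragiannis and Monaco (2013) achieve $5/6$ for unweighted maximum coverage with sets of size at most three. Their result does not apply here, because components are weighted and one facility can lie in arbitrarily many nested components.

Our main result is the ratio $\frac12+\frac1d-\varepsilon$ on arbitrary networks. It gives $5/6-\varepsilon$ for three LROs and $3/4-\varepsilon$ for four. For $d\ge5$ the earlier bound is better. We also enlarge the exactly solvable case. Any number of LROs can be handled as long as no node lies in three pairwise incomparable components, although the linear program is then no longer integral. For an unrestricted number of LROs we determine the approximation threshold on every minor-closed class of networks. It is $1$ if the class has bounded treewidth and, unless P = NP, it is $1-1/e$ otherwise.

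Our methods adapt several known ideas. Splitting the difference of two solutions into short exchanges is used by Arkin and Hassin (1998), Lee et al. (2010) and Feldman et al. (2011). The work closest to our main algorithm is that of Chekuri et al. (2026). Their local search finds a common independent set of two matroids that has nearly a prescribed size and nearly half of the best submodular value. In our problem, two weighted terms of the objective take the place of the two matroid constraints. Local search on a modified objective goes back to Khanna et al. (1998), and Sviridenko et al. (2017) apply it to the sum of a linear and a submodular function.

Exchange graphs and separators are used to analyze local search for covering by Mustafa and Ray (2010) and Chaplick et al. (2018). Keeping one solution of each size appears in Friedrich and Neumann (2015). Our exact algorithm combines the encoding of chains by Fulkerson (1956) with the idea of Tong et al. (1984) of reducing gammoid parity to matching.

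Sect. 2 states the problem and defines the width of an instance. Sect. 3 gives the exact algorithm, and Sect. 4 the algorithms for three and four LROs. Sect. 5 contains the hardness results and the results for classes of networks. Sect. 6 lists what remains open.

## 2 Problem definition

The input consists of a graph $G=(V,E)$ with $n$ nodes, demands $w_v\ge0$, an integer $1\le k\le n$, and a set $S$ of $d$ scenarios. Scenario $s$ has probability $\Pr(s)$ and edge reliabilities $p^s_e\in[0,1]$. All numbers are rational. Once $s$ is drawn, a threshold $\theta$ is drawn uniformly from $(0,1]$, and exactly the edges with $p^s_e\ge\theta$ survive. For $F\subseteq V$, let $f(F)$ be the expected total demand of the surviving components that meet $F$.

$$\text{MAX-EXP-COVER-LRO:}\qquad \text{maximize } f(F)\ \text{ over } F\subseteq V,\ |F|\le k .$$

As $f$ is monotone, some optimal solution has exactly $k$ nodes.

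### 2.1 Surviving components and width

Let $I_A(F)=1$ if $A\cap F\neq\emptyset$, and $I_A(F)=0$ otherwise. The *coverage function* of a family of nonempty subsets of $V$ with weights $\omega\ge 0$ is $F\mapsto\sum_A\omega(A)I_A(F)$. Define

$$\omega_s(A)=\Pr(s)\cdot\mathbb P(A\text{ is the node set of a surviving component}\mid s)\cdot\sum_{v\in A}w_v ,$$

and let $\mathcal A_s=\{A:\omega_s(A)>0\}$. Components only split as $\theta$ grows, so $\mathcal A_s$ is laminar and has at most $2n-1$ members. The family and its weights can be computed from the at most $|E|+1$ surviving networks of scenario $s$. This is the component tree description of Hassin et al. (2017).

Let $f_s$ be the coverage function of $(\mathcal A_s,\omega_s)$. Then $f=\sum_s f_s$ is the coverage function of $\mathcal A=\bigcup_s\mathcal A_s$ with weights $\omega=\sum_s\omega_s$.

**Definition 2.1** The *width* of a set family is the largest number of members that contain a common node and are pairwise incomparable under inclusion. The width of an instance is the width of $\mathcal A$.

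The members of a laminar family that contain a given node form a chain. Hence $d$ LROs give width at most $d$.

## 3 An exact algorithm for width two

We allow opening costs $c_v$ together with the cardinality constraint, and write $c(F)=\sum_{v\in F}c_v$.

### 3.1 Polynomial-time solution via non-bipartite matching

Let $(\mathcal A,\omega)$ be a weighted family with $N$ members and coverage function $f$. We build a graph $H$ with two vertices $A^-,A^+$ for each $A\in\mathcal A$, two vertices $v^1,v^2$ for each $v\in V$, and $2k$ dummy vertices. Its edges are:

1. $A^-A^+$ of weight $0$, for $A\in\mathcal A$;
2. $v^1v^2$ of weight $c_v$, for $v\in V$;
3. $v^iA^-$ of weight $\omega(A)$, for $v\in A$ and $i=1,2$;
4. $A^+B^-$ of weight $\omega(B)$, for members $A\subsetneq B$;
5. an edge of weight $0$ from each dummy vertex to each $v^i$ and each $A^+$.

**Proposition 3.1** *If $\mathcal A$ has width at most two, then for each $0\le k\le n$ a set maximizing $f(F)-c(F)$ subject to $|F|=k$ can be found in polynomial time.*

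*Proof* A maximum weight perfect matching can be found in polynomial time (Edmonds 1965). We show that in $H$ its weight is $c(V)+\max_{|F|=k}(f(F)-c(F))$, and that it determines an optimal $F$.

Let $M$ be a perfect matching of $H$, and let $F=\{v:v^1v^2\notin M\}$. Let $X$ consist of the vertices $A^-$ and the dummy vertices, and let $Y$ consist of the others. Edges of type 2 lie inside $Y$, and all other edges join $X$ to $Y$. Since $|X|=N+2k$ and $|Y|=N+2n$, exactly $n-k$ edges of $M$ have type 2. Hence $|F|=k$.

Call $B\in\mathcal A$ *active* if $B^-B^+\notin M$. The weight of $M$ is $c(V\setminus F)$ plus the total weight of the active members. Every active $B$ meets $F$, by induction on $|B|$. Indeed, if $B^-$ is matched to $v^i$, then $v\in B\cap F$. Otherwise $B^-$ is matched to some $A^+$, and then $A$ is active and $A\subsetneq B$. So the weight of $M$ is at most $c(V)+f(F)-c(F)$.

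Conversely, let $|F|=k$. Assign each member that meets $F$ to one of its nodes in $F$. The members assigned to $v$ include no three pairwise incomparable sets. By the theorem of Dilworth (1950) they split into two chains, possibly empty. For the $i$th chain $A_1\subsetneq\dots\subsetneq A_r$, take the edges

$$v^iA_1^-,\ A_1^+A_2^-,\ \dots,\ A_{r-1}^+A_r^-,$$

and match $A_r^+$ to an unused dummy vertex. If the chain is empty, match $v^i$ to an unused dummy vertex. This uses all $2k$ dummy vertices. Finally take $v^1v^2$ for each $v\notin F$, and $A^-A^+$ for each $A$ that misses $F$. The result is a perfect matching of weight $c(V)+f(F)-c(F)$. □

Trying all values of $k$ also solves the problem with an upper bound on $|F|$, or with no bound. Thus both 2-LRO problems solved by Hassin et al. (2017) are special cases.

### 3.2 Scenarios with regional damage

Call $R_s\subseteq V$ a *region* of scenario $s$ if, in every surviving network of $s$, all nodes outside $R_s$ lie in one component. The choice $R_s=V$ is always allowed.

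**Corollary 3.1** *Suppose each scenario is given with a region, and no node lies in the regions of more than two scenarios. Then MAX-EXP-COVER-LRO is solvable in polynomial time for any number of scenarios.*

*Proof* Let $O$ be an optimal set of size $k$, and pick $v\in O$. For each region that contains $v$ but not all of $O$, pick a node of $O$ outside it. Together with $v$, these nodes form a set $F_0\subseteq O$ of size at most three. Every region containing $F_0$ contains $O$. We try all possibilities for $F_0$.

Let $V'$ be the set of nodes outside $F_0$ that lie in every region containing $F_0$. Then $O\setminus F_0\subseteq V'$. Discard the members of $\mathcal A$ that meet $F_0$, and intersect the others with $V'$. Drop empty sets, and merge equal sets by adding their weights.

Consider $A\in\mathcal A_s$ that misses $F_0$. If $A\not\subseteq R_s$, then $A\supseteq V\setminus R_s$. This gives $F_0\subseteq R_s$, and hence $V'\subseteq R_s$. So $A\cap V'\subseteq R_s$ in every case. Each node of $V'$ therefore lies in sets from at most two laminar families. Proposition 3.1 now finds the best $k-|F_0|$ nodes of $V'$ to add. □

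## 4 Algorithms for three and four LROs

Write $f=h+g$, where $h$ and $g$ are coverage functions of explicitly given families. We assume that the family $\mathcal B$ of $h$ has width at most two, and place no restriction on the family of $g$. For example, $h$ can be the contribution of any two scenarios.

### 4.1 A local search algorithm

The algorithm has an integer parameter $\ell\ge1$ and works with the function

$$\Phi=h+\tfrac12 g .$$

1. Start from any $k$-set $F$ that contains a node $v^*$ maximizing $\Phi(\{v\})$.
2. While some $k$-set $F'$ with $|F\setminus F'|\le\ell$ has $\Phi(F')>\left(1+\frac1{\ell k}\right)\Phi(F)$, replace $F$ by $F'$.

Every $k$-set has $\Phi$-value at most $k\,\Phi(\{v^*\})$. So there are $O(\ell k\log k)$ replacements, and each is found by examining $n^{O(\ell)}$ sets.

### 4.2 Exchanges between two solutions

To compare two sets $F$ and $O$, we create an *$F$-token* for each node of $F$ and an *$O$-token* for each node of $O$. A node of $F\cap O$ has two tokens.

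**Lemma 4.1** *Let $\mathcal B$ have width at most two, and let $|F|=|O|=k$. There is a random partition of the tokens into blocks with the following properties.*

*(a) Each block has equally many $F$-tokens and $O$-tokens, and at most $\ell$ of each.*

*(b) If $A\in\mathcal B$ meets both $F$ and $O$, then with probability at least $1-1/\ell$ some block contains both an $F$-token and an $O$-token of nodes in $A$.*

*Proof* Among the members of $\mathcal B$ that meet both $F$ and $O$, consider those that are minimal under inclusion. For each of them, join one of its $F$-tokens to one of its $O$-tokens by an edge. Then every member that meets both sets contains the nodes at both ends of some edge. The minimal members are pairwise incomparable, so every token has degree at most two.

The two sides of this bipartite multigraph have the same size and the same degree sum. We can therefore add edges, allowing parallel ones, until all degrees equal two. The multigraph is now a disjoint union of even cycles.

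Consider a cycle with $2m$ tokens. If $m\le\ell$, make it one block. Otherwise cut it into $\lceil m/\ell\rceil\le 2m/\ell$ paths, each with an even number of tokens, at most $2\ell$. Rotate the pattern of cuts uniformly at random among the $2m$ positions, and make each path a block. The two kinds of tokens alternate, which gives (a). Each edge is cut with probability at most $(2m/\ell)/(2m)=1/\ell$, which gives (b). □

### 4.3 The approximation guarantee

**Proposition 4.1** *The output $F$ of the local search satisfies, for every $k$-set $O$,*

$$\left(1+\frac2\ell\right)f(F)\ \ge\ h(O)+\frac12\,g(O).$$

*Proof* Take the partition of Lemma 4.1. For a block $B$, let $X_B\subseteq F$ and $Y_B\subseteq O$ be the nodes of its $F$-tokens and $O$-tokens, and put $F_B=(F\setminus X_B)\cup Y_B$.

By (a), $|F_B|\le k$. We can add nodes of $F$ to $F_B$ to obtain a $k$-set $F'$ with $F\setminus F'\subseteq X_B$. Monotonicity and the stopping rule give $\Phi(F_B)\le\Phi(F')\le(1+\frac1{\ell k})\Phi(F)$. There are at most $k$ blocks, so for every outcome of the partition

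$$\sum_B\big(\Phi(F_B)-\Phi(F)\big)\le\frac{\Phi(F)}{\ell}\le\frac{f(F)}{\ell}. \tag{1}$$

For $A\subseteq V$ put $\Delta(A)=\sum_B\big(I_A(F_B)-I_A(F)\big)$. We distinguish two cases.

*Case 1: $A$ misses $F$.* No term is negative. If $A$ contains a node of $O$, the block holding its $O$-token contributes $1$. Thus $\Delta(A)\ge I_A(O)$.

*Case 2: $A$ meets $F$.* For any $u\in A\cap F$, only the block holding the $F$-token of $u$ can contribute a negative term. Thus $\Delta(A)\ge-1$. If $u$ can be chosen so that this block also holds an $O$-token of a node in $A$, then $\Delta(A)=0$.

The two cases show that every $A$ satisfies

$$\Delta(A)\ge I_A(O)-2I_A(F). \tag{2}$$

Together with (b), they show that every $A\in\mathcal B$ satisfies

$$\mathbb E\,\Delta(A)\ge I_A(O)-\left(1+\frac1\ell\right)I_A(F). \tag{3}$$

Sum (3) with the weights of $h$, and sum (2) with half the weights of $g$. The factor $\frac12$ in $\Phi$ cancels the factor $2$ in (2), and we get

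$$\begin{aligned}\mathbb E\sum_B\big(\Phi(F_B)-\Phi(F)\big)&\ge h(O)-\left(1+\frac1\ell\right)h(F)+\frac12g(O)-g(F)\\ &\ge h(O)+\frac12 g(O)-\left(1+\frac1\ell\right)f(F).\end{aligned}$$

Comparing this with (1) proves the claim. □

Our main result follows by choosing $h$ well.

**Proposition 4.2** *For every fixed $\varepsilon>0$, MAX-EXP-COVER-LRO with $d\ge2$ LROs has a deterministic polynomial time $\left(\frac12+\frac1d-\varepsilon\right)$-approximation algorithm. In particular, the ratio is $5/6-\varepsilon$ for three LROs and $3/4-\varepsilon$ for four.*

*Proof* Let $\ell=\lceil2/\varepsilon\rceil$. Run the local search with $h=f_s+f_t$ for every pair of scenarios $s\ne t$, and return the best output. Let $O$ be an optimal $k$-set. By averaging, some pair has $h(O)\ge\frac2d f(O)$. For this pair,

$$h(O)+\frac12g(O)=\frac12\big(f(O)+h(O)\big)\ge\left(\frac12+\frac1d\right)f(O).$$

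Proposition 4.1 now gives the ratio $\left(\frac12+\frac1d\right)/(1+\varepsilon)\ge\frac12+\frac1d-\varepsilon$. □

## 5 Extensions and hardness results

We first bound what can be achieved for three LROs. We then let the number of LROs be part of the input and restrict the network.

### 5.1 Limits for three LROs

After its variables for internal tree nodes are eliminated, the linear program of Hassin et al. (2017) extends to any number of scenarios as

$$\text{(LP)}\qquad \max\Big\{\sum_{A\in\mathcal A}\omega(A)\min\Big\{1,\sum_{v\in A}x_v\Big\}\ :\ \sum_{v\in V}x_v=k,\ \ 0\le x\le1\Big\}.$$

**Proposition 5.1** *For every $\varepsilon>0$ there is an instance with three LROs and width two whose optimum is at most $5/6+\varepsilon$ times the value of (LP).*

*Proof* Take three equally likely scenarios, $k=3$, and an integer $M\ge1/\varepsilon$. For $i\in\{1,2\}$ and $s\in\{1,2,3\}$, create a node $u_{is}$ of demand $0$ and a set $D_{is}$ of $M$ nodes of demand $3/M$ each. Join every node of $D_{is}$ to the two nodes $u_{it}$ with $t\ne s$. These edges have reliability $1$ in scenario $s$ and $0$ in the others.

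The family $\mathcal A$ consists of the six sets $K_{is}=D_{is}\cup\{u_{it}:t\ne s\}$, of weight $1$, and the singletons of the demand nodes, of weight $2/M$. Every node lies in two members, and the width is two.

Setting $x=1/2$ on the six nodes $u_{is}$ gives value $6$ in (LP). For each $i$, two facilities are needed to meet all of $K_{i1},K_{i2},K_{i3}$, and the sets for different $i$ are disjoint. So three facilities achieve at most $5+6/M$. □

Thus no rounding of (LP) can guarantee more than $5/6$ of its value for three LROs. The example also shows that (LP) is not integral on the instances solved in Sect. 3.

The next reduction starts from three-dimensional matching, as does the NP-hardness proof of Hassin et al. (2017). We use the result of Chlebík and Chlebíková (2006) that no polynomial time algorithm achieves a constant ratio above $94/95$ for maximum three-dimensional matching unless P = NP.

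**Proposition 5.2** *Unless P = NP, no polynomial time algorithm achieves a constant ratio above $284/285$ for three LROs, even with equally likely scenarios and 0–1 reliabilities.*

*Proof* Let $T\subseteq X_1\times X_2\times X_3$ be a set of triples in which every element occurs, and let $\nu$ be the size of a largest matching. Create a node of demand $0$ for each triple. For each element $a$, create two nodes $a',a''$ of demand $3/2$, and join both to all triples containing $a$. If $a\in X_s$, these edges have reliability $1$ in scenario $s$ and $0$ in the others.

Each element $a$ gives three members of $\mathcal A$, all of weight $1$. They are $\{a'\}$, $\{a''\}$, and the set formed by $a'$, $a''$ and the triples containing $a$. A triple node lies in three members, and every other node lies in two.

Add the nodes of a solution $F$ one at a time. A node increases $f$ by $3$ only if it is a triple disjoint from all earlier triples. Otherwise it increases $f$ by at most $2$. So $F$ yields a matching of size at least $f(F)-2k$.

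For $k=\nu$ the optimum is $3\nu$. Running an $\alpha$-approximation for every $k\le |T|$ therefore yields a matching of size at least $(3\alpha-2)\nu$. If $\alpha>284/285$, then $3\alpha-2>94/95$. □

### 5.2 Any number of LROs on networks of bounded treewidth

A graph of treewidth at most $\tau$ has a tree decomposition with bags of size at most $\tau+1$. The *separator* of a tree edge is the intersection of the bags at its ends. We use the standard fact that if $u$ and $o$ occur in bags on opposite sides of a tree edge, then its separator meets every $u$–$o$ path in $G$.

**Proposition 5.3** *For every fixed $\tau$, MAX-EXP-COVER-LRO with any number of LROs has a polynomial time approximation scheme on networks of treewidth at most $\tau$.*

*Proof* Fix $0<\varepsilon\le1/2$, and let

$$\ell=\lceil4(\tau+1)/\varepsilon\rceil,\qquad L=(2\ell+2)(\tau+1),\qquad \mu=\max_v f(\{v\}),\qquad \delta=\varepsilon\mu/k .$$

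We may assume $\mu>0$. If $k<L/\varepsilon$ we enumerate all solutions, so assume $L\le\varepsilon k$. Let $O$ be an optimal $k$-set. Then $\mu\le f(O)\le k\mu$.

*The algorithm.* Keep sets $F_0,\dots,F_k$ with $|F_j|=j$, initially arbitrary. Whenever a set $F'$ differs from one of them in at most $L$ nodes, has size $i\le k$, and satisfies $f(F')>f(F_i)+\delta$, replace $F_i$ by $F'$. Each $F_i$ is replaced at most $k^2/\varepsilon$ times, so the running time is polynomial. Return the best final set, and call its value $\varphi$.

*A price per facility.* For the final sets define $U(\lambda)=\max_j\big(f(F_j)-\lambda j\big)$, which is nonnegative. Let $\lambda\ge0$ be the smallest value at which some index $j\le k-L$ attains this maximum. It exists because $j=0$ attains the maximum for all large values. Put $F=F_j$ for such an index.

If $\lambda>0$, then by minimality and continuity some index larger than $k-L$ also attains the maximum. If $\lambda=0$, then $U(\lambda)=\varphi$. In both cases

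$$0\le f(F)-\lambda|F|=U(\lambda)\le\varphi-\lambda(k-L). \tag{4}$$

In particular $\lambda k\le2\varphi$. A set $F'$ that differs from $F$ in at most $L$ nodes has size at most $k$. The stopping rule therefore gives

$$f(F')\le f(F_{|F'|})+\delta\le f(F)+\lambda(|F'|-|F|)+\delta. \tag{5}$$

*Cutting the decomposition.* Create tokens for $F$ and $O$ as in Sect. 4.2. By duplicating bags, take a rooted tree decomposition in which every vertex has at most two children, and place each token on its own vertex whose bag contains the token's node.

Process the tree from the leaves upward. The *load* of a vertex is its number of tokens plus a contribution from each child. A child contributes $1$ if the edge to it has been cut, and its load otherwise. When the load of a non-root vertex exceeds $\ell$, cut the edge to its parent. All loads are then at most $2\ell+1$.

Suppose $q$ edges are cut, leaving $q+1$ pieces. The load at the top of a piece counts its tokens and the cut edges directly below it. Hence $q(\ell+1)\le2k+q$. This gives $q\le2k/\ell$, and so $q+1\le2k$.

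For a piece $P$, let $X_P$ and $Y_P$ be the nodes of its $F$-tokens and $O$-tokens. Let $Z_P$ be the union of the separators of the cut edges incident with $P$. The set

$$F_P=(F\setminus X_P)\cup Y_P\cup Z_P$$

differs from $F$ in at most $L$ nodes. Moreover $\sum_P|Z_P|\le2q(\tau+1)\le\varepsilon k$.

*Comparing with the optimum.* We claim that every $A\in\mathcal A$ satisfies

$$\sum_P\big(I_A(F_P)-I_A(F)\big)\ge I_A(O)-I_A(F). \tag{6}$$

If $A$ misses $F$ or misses $O$, this follows as in the two cases of Proposition 4.1. Otherwise take $u\in A\cap F$ and $o\in A\cap O$. Only the piece $P$ holding the $F$-token of $u$ could contribute a negative term. If $P$ also holds the $O$-token of $o$, then $o\in F_P$. If it does not, some cut edge incident with $P$ separates the two tokens. Since $A$ is connected in $G$, the separator of that edge meets $A$, and so does $F_P$. This proves (6).

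Sum (6) with the weights $\omega$, and apply (5) to each $F_P$:

$$f(O)-f(F)\le\sum_P\big(f(F_P)-f(F)\big)\le\lambda(k-|F|+\varepsilon k)+2\varepsilon\mu .$$

By (4), it follows that

$$f(O)\le\varphi+\lambda(L+\varepsilon k)+2\varepsilon f(O)\le(1+4\varepsilon)\varphi+2\varepsilon f(O).$$

Hence $\varphi\ge(1-6\varepsilon)f(O)$. □

### 5.3 Any number of LROs on planar networks

The maximum coverage problem asks for $k$ of a given list of sets whose union is largest. Feige (1998) proved that it has no polynomial time algorithm with a constant ratio above $1-1/e$ unless P = NP. As in Hassin et al. (2017), we use one scenario for each element.

**Proposition 5.4** *When the number of LROs is part of the input, no polynomial time algorithm achieves a constant ratio above $1-1/e$ on planar networks unless P = NP.*

*Proof* Take a maximum coverage instance with positive optimum, and fix $\varepsilon>0$. Replace each element by $\lceil2k/\varepsilon\rceil$ copies, so that the optimum $z$ satisfies $2k\le\varepsilon z$. Let $m$ be the resulting number of elements.

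Create a node for each set and a hub for each element. Draw a curve from each hub to each set containing its element, with polynomially many crossings and only two curves through each crossing. For example, list the incidences once by element and once by set, and pass from the first list to the second by adjacent transpositions. Put a node at every crossing, and attach $m$ pendant nodes of demand $1$ to every hub. All other demands are $0$. The resulting network is planar.

Each element $a$ has a scenario of probability $1/m$. In it, the pendant edges of $a$ and the edges along the curves of $a$ have reliability $1$, and all other edges have reliability $0$. So $\mathcal A$ has one member of weight $1$ for each element $a$, and the set nodes in this member are exactly the sets containing $a$. The other members are the pendant singletons, each of weight less than $1$.

The optimum of this instance is at least $z$. Every node $v$ other than a set node has $f(\{v\})\le2$. Hence the set nodes of a solution $F$ cover at least $f(F)-2k\ge f(F)-\varepsilon z$ elements. An $\alpha$-approximation on planar networks thus gives an $(\alpha-\varepsilon)$-approximation for maximum coverage, for every fixed $\varepsilon>0$. □

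**Corollary 5.1** *Let the networks range over a fixed minor-closed class, and let the number of LROs be part of the input. If the class has bounded treewidth, there is a polynomial time approximation scheme. Otherwise $1-1/e$ is the best constant ratio achievable in polynomial time, unless P = NP.*

*Proof* A minor-closed class of unbounded treewidth contains every planar graph (Robertson and Seymour 1986). The claim follows from Propositions 5.3 and 5.4 and the greedy guarantee of $1-1/e$. □

## 6 Conclusions

We raised the approximation ratio to $5/6-\varepsilon$ for three LROs and to $3/4-\varepsilon$ for four. We extended exact solvability from two LROs to all instances of width two. For an unrestricted number of LROs, we determined the approximation threshold on every minor-closed class of networks.

The threshold for three LROs remains open between $5/6$ and $284/285$. Our guarantee is relative to the integer optimum, so we do not know whether the integrality ratio of (LP) for three LROs is exactly $5/6$. For five or more LROs on general networks, our algorithm does not improve the ratio obtained from Soma and Yoshida (2018).
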